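# Minimax Rates For Window Estimators In Nonparametric Regression With Autoregressive Errors And Bounded Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A window estimator of a regression function at a point uses only the responses whose regressors lie near that point. We determine how much such estimators can gain from serial dependence. The regressors are i.i.d., the window shrinks polynomially, and the errors form an infinite-order linear process with known, rapidly decaying coefficients. For bounded i.i.d. innovations of beta type we find the exact minimax rate over Hölder classes. It can improve on the classical rate only for ARMA errors, and it is then governed by sparse multiples of the ARMA polynomials. With AR(1) errors, uniform innovations, two derivatives and the usual window $T^{-1/5}$, the rate is $T^{-8/15}$ rather than $T^{-2/5}$, even if the autoregressive coefficient is unknown. With AR(2) errors it can depend on whether the cycle frequency is a rational multiple of $\pi$. For the usual window we also give a necessary and sufficient condition for local asymptotic equivalence to independent errors. The sufficiency part covers Gaussian innovations as well. The variance reduction stated by Yang (2013) does not hold.

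## 1 Introduction

Serial correlation in the errors of the model

$$Y_t=m(X_t)+\epsilon_t,\qquad t=1,\dots,T, \tag{1}$$

can be used to estimate $m$ more precisely. Xiao et al. (2003), Su and Ullah (2006), Linton and Mammen (2008), Martins-Filho and Yao (2009) and Liu et al. (2010) reduce the variance constant by filtering the errors. Their estimates of $m(x)$ draw on responses whose regressors are far from $x$. Yang (2013) proposes a closed-form estimator that, given the autoregressive coefficient, uses only responses inside the kernel window. He states that under AR(1) errors its variance is proportional to the innovation variance rather than the error variance. This raises the question of how much *any* estimator confined to the window can gain from the dependence.

Existing results suggest that it gains nothing. Visits to a small window are mostly far apart in time, the effect that Hart (1996) calls whitening by windowing. Lin and Carroll (2000) find that a class of kernel estimators for clustered data does best by ignoring the correlation. Y. Yang (2001) shows that short-range dependence of Gaussian errors leaves the global minimax rate unchanged under regularity conditions. Faster rates are known when the regression errors have a sharp endpoint (Hall and Van Keilegom 2009, Jirak et al. 2014). In our setting, however, the marginal error law always has finite Fisher information.[^1]

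We show that whitening by windowing can fail, and we determine when it does. A window of width $w$ receives about $Tw$ visits, and about $Tw^2$ of them immediately follow another visit. Under AR(1) errors each such pair exposes one innovation. These pairs are too rare to affect least squares. If the innovation law has sharp edges, they can still carry more information than all the other visits together.

For a general linear process, pairs are replaced by identities that express a combination of finitely many errors through finitely many innovations. Our main theorem, for i.i.d. regressors and rapidly decaying filters, is a lower bound showing that these identities are the only source of a faster rate. For bounded innovations with power-law edges, an estimator attains the bound with no logarithmic loss. Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes.

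[^1]: Sharp innovation edges are also known to speed up the estimation of autoregressive coefficients; see Davis and McCormick (1989) and Gruber and Jirak (2022). For independent data, Young et al. (2026) use a wider window to adapt to the error law, which improves the constant.

## 2 The Model and the Estimator

We estimate $m(0)$ in model (1) with

$$\epsilon_t=\sum_{i\ge0}\psi_ie_{t-i},\qquad \psi_0=1,$$

and we put $\psi_i=0$ for $i<0$. The window is $W=[-w,w]$, and $S=\{t\le T:X_t\in W\}$ is the set of *visits*. A *window estimator* is any function of $X_1,\dots,X_T$ and $(Y_t)_{t\in S}$.

Fix $s,L>0$. The Hölder class $\mathcal M$ consists of the functions on $[-1,1]$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the last being Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.

For a finitely supported real sequence $a$,

$$\sum_ta_t\epsilon_t=\sum_u(\Psi a)_ue_u,\qquad (\Psi a)_u=\sum_ta_t\psi_{t-u}. \tag{2}$$

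We call $a\ne0$ a *relation* if $\Psi a$ is also finitely supported. Let $j(a)$ and $k(a)$ be the numbers of nonzero entries of $a$ and $\Psi a$. A relation is *balanced* if $\sum_ta_t=0$. A balanced relation cannot detect a constant added to $m$.

Generating functions show that relations exist only if $\psi(z)=\sum\psi_iz^i$ is rational. If $\psi=\theta/\phi$ in lowest terms, the relations are, up to a time shift, the identities

$$c(B)\phi(B)\epsilon_t=c(B)\theta(B)e_t,$$

where $B$ is the lag operator and $c$ is a nonzero polynomial. Thus $j$ and $k$ count the terms of $c\phi$ and $c\theta$.[^2]

[^2]: Giesbrecht et al. (2012) study the computation of sparse multiples and describe their use in attacks on stream ciphers.

Suppose now that $e_t\in[e_-,e_+]$. Given a relation, relabel its nonzero coefficients $a_1,\dots,a_j$, and write $\mu^a(u)=\sum_la_l\mu(u_l)$ for any function $\mu$. Let $[\xi_-,\xi_+]$ be the range of (2) as the innovations vary over $[e_-,e_+]$.

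Cut the sample into blocks of a fixed length, long enough to hold a translate of the supports of $a$ and $\Psi a$. Applying $a$ to the responses in block $i$ gives

$$V_i=m^a(U_i)+\xi_i,\qquad \xi_i\in[\xi_-,\xi_+],$$

where $U_i$ collects the $j$ regressors involved. We observe $V_i$ whenever $U_i\in W^j$. For a function $F$ on a set $\Omega\subset W^j$, count the violations of the support:

$$N(F)=\#\{i:U_i\in\Omega,\ V_i-F(U_i)\notin[\xi_-,\xi_+]\}. \tag{3}$$

Let $\delta$ be the target accuracy and $h=\delta^{1/s}$. A *grid polynomial* on an interval is a polynomial of degree less than $s$ whose coefficients, after the interval is rescaled to $[-1,1]$, lie in $\delta\mathbb Z\cap[-C_0,C_0]$. Here $C_0$ is a large constant depending on $L$, $s$ and $a$. In the main case $h\ll w$, the estimator has three steps, each using its own third of the sample.

1. Let $\tilde m$ minimize $N(\mu^a)$, with $\Omega=W^j$, over a smallest $\delta$-net of $\mathcal M$ in the supremum norm on $W$.
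2. Partition $W$ into $\lceil w/h\rceil$ equal intervals. On each interval $I$, let $\bar m$ be a grid polynomial $Q$ minimizing $N(F_Q)$, where $\Omega=I\times W^{j-1}$ and $F_Q(u)=a_1Q(u_1)+\sum_{l\ge2}a_l\tilde m(u_l)$.
3. Put $\hat m(0)=\bar m(0)-\hat z$. There are two versions of the level correction $\hat z$. The first averages $\bar m(X_t)-Y_t$ over the visits, and is zero if there are none. The second uses an unbalanced relation $a'$ and minimizes $N((\bar m-y)^{a'})$ over $y\in\delta\mathbb Z\cap[-C_0,C_0]$, with $\Omega=W^{j(a')}$.

This construction needs the filter and the endpoints. For AR(1) errors, $\epsilon_t=\rho\epsilon_{t-1}+e_t$, with $e_\pm=\pm b$, there is a feasible version. It uses the even times $t$ with $t-1,t\in S$. On the first half of the sample, let $(\tilde m,\tilde\rho)$ minimize

$$\max_t\big|Y_t-\mu(X_t)-r\{Y_{t-1}-\mu(X_{t-1})\}\big| \tag{4}$$

over $\mu$ in the net and $r\in\delta\mathbb Z\cap[-1,1]$, an empty maximum being zero. Let $\tilde b$ be the minimum value, rounded up to $\delta\mathbb Z$. On the second half, let $\hat Q$ be a grid polynomial on $[-h,h]$ minimizing the number of these times at which

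$$|X_t|\le h\quad\text{and}\quad\big|Y_t-Q(X_t)-\tilde\rho\{Y_{t-1}-\tilde m(X_{t-1})\}\big|>\tilde b. \tag{5}$$

The feasible estimator is $\hat m^*(0)=\hat Q(0)$.

## 3 Asymptotic Properties

The symbols $\lesssim$ and $\asymp$ denote bounds up to constants that do not depend on $T$ or on $m\in\mathcal M$.

**Assumption 1** *The $X_t$ are i.i.d. on $[-1,1]$ and independent of the innovations. Their density $f$ is continuous and positive on $[-1,1]$.*

**Assumption 2** *The window satisfies $w\asymp T^{-\gamma}$ for some $0<\gamma<1$.*

**Assumption 3** *Infinitely many $\psi_i$ are nonzero, and $\psi_i=O(i^{-A})$ for every $A$.*

**Assumption 4** *The $e_t$ are i.i.d. with mean zero, variance $\sigma_e^2<\infty$ and density $g$. For some $\alpha>0$ and some integer $l\ge1$, we have $\|\nabla_u^lg\|_1\le C|u|^\alpha$ for all $u$, where $\nabla_ug=g-g(\cdot-u)$.*

**Assumption 5** *The density $g$ is supported on a bounded interval $[e_-,e_+]$. With the same $\alpha$,*
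$$\Pr(e_0<e_-+u)\asymp\Pr(e_0>e_+-u)\asymp u^\alpha,\qquad 0<u\le1.$$

Assumption 3 covers every causal stationary ARMA process that is not a finite moving average. It implies $j(a)\ge2$ for every relation.

The beta density $g(y)\propto(1-y^2)^{\alpha-1}$ on $(-1,1)$ satisfies Assumptions 4 and 5. To check Assumption 4, take $l>\alpha$. The points within $2l|u|$ of an edge contribute $O(|u|^\alpha)$, and at distance $d$ from the edges $|g^{(l)}|\lesssim d^{\alpha-1-l}$. The uniform law has $\alpha=1$. The normal law satisfies Assumption 4 for every $\alpha$.

Define

$$\mathcal A_0=\{(1,2)\}\cup\{(j(a),\alpha k(a)):a\text{ is a relation and }\alpha k(a)<2\},$$

and define $\mathcal A_1$ in the same way using only unbalanced relations. The pair $(1,2)$ represents ordinary smoothing. Put

$$\kappa_0=\max_{(j,\beta)\in\mathcal A_0}\frac{1-(j-1)\gamma}{\beta+1/s},\qquad \kappa_1=\max_{(j,\beta)\in\mathcal A_1}\frac{1-j\gamma}{\beta},\qquad \kappa=\min(\kappa_0,\kappa_1). \tag{6}$$

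Only finitely many pairs give positive values, so both maxima are attained. The exponent $\kappa_0$ concerns the shape of $m$ near zero, and $\kappa_1$ concerns its level.

**Theorem 3.1** *Let Assumptions 1 to 4 hold.*

*(i) There is $c>0$ such that, for all large $T$, every window estimator $\check m$ satisfies*
$$\sup_{m\in\mathcal M}E\{\check m-m(0)\}^2\ge cT^{-2\kappa},$$
*even if $f$, $g$ and $\psi$ are known.*

*(ii) If Assumption 5 also holds, a window estimator that uses $\psi$, $e_\pm$, $\alpha$, $s$ and $L$ has maximal mean squared error $O(T^{-2\kappa})$ over $\mathcal M$.*

All proofs are in the appendix. We call $\gamma=1/(2s+1)$ the *usual window*. There $\kappa_0\ge s\gamma$, so a pair attaining $\kappa_0$ satisfies $\beta\kappa_0=1-(j-1)\gamma-\kappa_0/s\le1-j\gamma$. Hence $\kappa=\kappa_0$ whenever that pair belongs to $\mathcal A_1$.

**Remark 1:** For AR(1) errors with $0<|\rho|<1$, the unbalanced relation $\epsilon_t-\rho\epsilon_{t-1}=e_t$ has the smallest possible $j$ and $k$. At the usual window,

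$$\kappa=\frac{s}{2s+1}\max\Big\{1,\frac{2s}{\alpha s+1}\Big\}. \tag{7}$$

Under Assumption 5, the classical rate can therefore be beaten exactly when $\alpha<2-1/s$. For $s=2$ and uniform innovations, the root mean squared error is of order $T^{-8/15}$. This is smaller than $T^{-1/2}$, although only about $T^{4/5}$ responses are available. Independent errors with the same marginal law allow only $T^{-2/5}$.

**Remark 2:** Consider AR(2) errors with $\phi(z)=1-2\rho\cos(\omega)z+\rho^2z^2$, where $0<\rho<1$ and $0<\omega<\pi$. Let $q$ be the denominator of $\omega/\pi$ in lowest terms, with $q=\infty$ if $\omega/\pi$ is irrational.

Some real binomial $1-\lambda z^n$ is a multiple of $\phi$ exactly when $q$ divides $n$. It is unbalanced because $|\lambda|=\rho^n<1$. The quotient has coefficients $\rho^i\sin\{(i+1)\omega\}/\sin\omega$ for $0\le i\le n-2$, and $n(q-1)/q$ of these are nonzero. The best relation with $j=2$ thus has $k=q-1$. No relation with $j\ge3$ improves on $\phi$ itself. At the usual window,

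$$\kappa=\frac{s}{2s+1}\max\Big\{1,\ \frac{2s-1}{\alpha s+1},\ \frac{2s}{(q-1)\alpha s+1}\Big\}. \tag{8}$$

For $s=1$ and $\alpha=1/4$, the exponent is $8/15$, $4/9$ and $8/21$ when $q=2$, $3$ and $4$. It is $1/3$ at every other frequency. For $s>1/2$, any given rational value of $\omega/\pi$ is a discontinuity of $\kappa$ once $\alpha$ is small enough.

**Remark 3:** If $\psi$ is not rational, there are no relations and $\kappa=\min\{s/(2s+1),(1-\gamma)/2\}$. The ordinary local polynomial estimator is then rate optimal, however small $\alpha$ is. The distinction between $\mathcal A_0$ and $\mathcal A_1$ already arises for ARMA(1,2) errors. If $\theta(z)=1+z+z^2$, relations with $k=2$ exist and all of them are balanced.

Equal rates leave room for a gain in the constant. The next theorem settles when the dependence makes no first-order difference at all.

Take the usual window, and fix $m_0\in\mathcal M$ and $b_0>0$. Let $\mathcal E_T$ be the experiment of observing the regressors and $(Y_t)_{t\in S}$, with parameter set

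$$\{m_0+\Delta:\ \Delta\in\mathcal M,\ \sup\nolimits_W|\Delta|\le b_0T^{-s/(2s+1)}\}.$$

Let $\mathcal E_T^0$ be the same experiment with i.i.d. errors distributed as $\epsilon_0$. The two are *asymptotically equivalent*, in Le Cam's sense, if each can be simulated from the other with total variation error tending to zero uniformly in the parameter.

**Theorem 3.2** *Let Assumptions 1 to 4 hold with $\gamma=1/(2s+1)$. The experiments $\mathcal E_T$ and $\mathcal E_T^0$ are asymptotically equivalent if*

$$\frac{j(a)-1}{s}+\alpha k(a)>2\quad\text{for every relation }a. \tag{9}$$

*Under Assumption 5, condition (9) is also necessary.*

For AR(1) errors and $s=2$, the condition is $\alpha>3/2$. The semicircle law, with $\alpha=3/2$, is the critical case: the rate is classical but equivalence fails. Normal innovations always satisfy (9). With Gaussian AR(1) errors, every window estimator can thus be matched, uniformly over these neighbourhoods, by one based on independent errors of variance $\sigma_e^2/(1-\rho^2)$.

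This conflicts with the gain stated in Yang (2013), so we compute the variance of that estimator directly. It is the first coordinate of $(G'MG)^{-1}G'MY$, where

$$M=\mathbf 1_SP'\mathbf KP\mathbf 1_S.$$

Here $G$ has rows $(1,X_t/h)$, $\mathbf K=\operatorname{diag}\{h^{-1}K(X_t/h)\}$, and $\mathbf 1_S$ is the diagonal indicator of the visits to $[-h/2,h/2]$. As in the appendix of that paper, $(Py)_1=\sqrt{1-\rho^2}\,y_1$ and $(Py)_t=y_t-\rho y_{t-1}$ for $t\ge2$.

**Proposition 3.3** *Let Assumption 1 hold, and let the errors be stationary AR(1) with innovation variance $\sigma_e^2$. Let $K$ be a bounded symmetric density on $[-1/2,1/2]$, and suppose $h\to0$ and $Th\to\infty$. Given the regressors, the estimator above has variance*

$$\frac{\sigma_e^2\int K^2}{(1-\rho^2)\,Th\,f(0)}\{1+o_p(1)\}.$$

This is the variance of the ordinary local linear estimator. Equation (7) of Yang (2013) lacks the factor $(1-\rho^2)^{-1}$. Its proof replaces $P\mathbf 1_S(P'P)^{-1}\mathbf 1_SP'$ by the identity, although that matrix has rank $|S|$.

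Finally, the gain in Remark 1 does not depend on knowing the error parameters.

**Theorem 3.4** *Let Assumptions 1 to 5 hold with AR(1) errors, $e_\pm=\pm b$, $\gamma=1/(2s+1)$ and $\alpha<2-1/s$. Take $\delta=T^{-\kappa}$ with $\kappa$ as in (7). Then the window estimator $\hat m^*(0)$, which uses neither $\rho$ nor $b$, has maximal mean squared error $O(T^{-2\kappa})$ over $\mathcal M$.*

## 4 Conclusion

Under our assumptions, serial dependence improves the rate inside a shrinking window only through finite identities between errors and innovations. An identity with $j$ errors and $k$ innovations is observed about $Tw^j$ times and has edge exponent $\alpha k$. Formula (6) combines these two quantities into the minimax rate. Condition (9) identifies when, at the usual window, the dependence is irrelevant even for constants.

We have not treated windows of fixed width, finite moving averages, or adaptation to $s$ and $\alpha$. The lower bound also applies to one-sided innovations such as the centred exponential, but we do not claim that it is always sharp for them.

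## A Technical Appendix

Write $H^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance between densities $p$ and $p'$. It is subadditive over products and does not increase when independent noise is added. Total variation is at most $H$. Put

$$\Lambda_\beta(\delta)=\sum_{i\ge0}2^{-i\beta}\min(1,4^i\delta^2).$$

Then $\Lambda_\beta(\delta)\lesssim\delta^{\min(\beta,2)}$ for $\beta\ne2$, and $\Lambda_2(\delta)\lesssim\delta^2\log(1/\delta)$ for $\delta\le1/2$. Also $\Lambda_\beta(C\delta)\le C^2\Lambda_\beta(\delta)$ for $C\ge1$.

### A.1 Two lemmas on shifts

The spanning condition in the first lemma is the one that governs the smoothness of box splines (de Boor et al. 1993). The last step of its proof adapts the inequality of Glaeser (1963) for nonnegative functions; see Kałamajska (1994) for maximal-function inequalities of this kind. A one-dimensional precursor is Proposition 4.1 of Bobkov et al. (2014), which shows that a convolution of three densities of bounded variation has finite Fisher information.

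**Lemma A.1** *Let Assumption 4 hold, let $A_1,\dots,A_n$ span $\mathbb R^d$, and put $Z=\sum_uA_ue_u$. Let $k\ge1$ and $v\in\mathbb R^d$. Suppose that for every index set $E$ with $|E|<k$ we can write $v=\sum_{u\notin E}c_uA_u$ with $\sum|c_u|\le1$. Then for all $\delta>0$,*

$$H^2(Z,Z+\delta v)\le C\Lambda_{k\alpha}(\delta),$$

*where $C$ depends only on $n$, $k$, $\alpha$ and $g$.*

**Proof** We may assume $v\ne0$. Let $p$ be the density of $Z$.

*Step 1: decomposition by frequency.* Take a real Schwartz function $\chi$ with integral one and Fourier transform supported in $[-1,1]$. For $\lambda\ge1$ put

$$r_\lambda=\int(\nabla^l_{y/\lambda}g)\,\chi(y)\,dy,\qquad g_\lambda=g-r_\lambda.$$

Then $\|r_\lambda\|_1\lesssim\lambda^{-\alpha}$ and $\|g_\lambda\|_1\lesssim1$. Expanding the difference shows that the Fourier transform of $g_\lambda$ vanishes outside $[-\lambda,\lambda]$.

Expand $(g_\lambda+r_\lambda)^{\otimes n}$ and push each term forward under $(e_u)\mapsto\sum A_ue_u$. This operation is a contraction from $L^1(\mathbb R^n)$ to $L^1(\mathbb R^d)$. Let $q_\lambda$ be the sum of the terms with fewer than $k$ factors $r_\lambda$. Then $\|p-q_\lambda\|_1\lesssim\lambda^{-k\alpha}$.

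Consider a term of $q_\lambda$ whose factors $r_\lambda$ occupy the set $E$. Its Fourier transform vanishes at $\zeta$ unless $|A_u\cdot\zeta|\le\lambda$ for all $u\notin E$. By hypothesis, this forces $|v\cdot\zeta|\le\lambda$.

Set $p_0=q_1$ and $p_i=q_{2^i}-q_{2^{i-1}}$ for $i\ge1$. Then $p=\sum p_i$, and the spectrum of $p_i$ lies in $|v\cdot\zeta|\le2^i$. Hence $p_i(x)=\int p_i(x-tv)2^i\chi_1(2^it)\,dt$ for a Schwartz function $\chi_1$ whose transform equals one on $[-1,1]$. So $p_i$ has a version that is smooth along almost every line parallel to $v$, and

$$\|\partial_v^rp_i\|_1\lesssim2^{ir}2^{-ik\alpha},\qquad r=0,1,2,3. \tag{10}$$

*Step 2: a maximal Taylor remainder.* Let $R$ range over $\{\pm\delta,\pm2\delta,\pm4\delta,\dots\}$, and define

$$\Gamma=\sum_{2^i\delta\le1}\partial_vp_i,\qquad M(x)=\sup_RR^{-2}|p(x+Rv)-p(x)-R\,\Gamma(x)|.$$

We bound the contribution of each $p_i$ to $\|M\|_1$. If $2^i\delta>1$, replace the supremum by a sum over $R$. The contribution is $O(\delta^{-2}2^{-ik\alpha})$.

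If $2^i\delta\le1$, the sum over $|R|>2^{-i}$ contributes $O(4^i\|p_i\|_1+2^i\|\partial_vp_i\|_1)$. For $|R|\le2^{-i}$, Taylor's formula bounds the quotient by

$$|\partial_v^2p_i(x)|+\int_{|t|\le2^{-i}}|\partial_v^3p_i(x+tv)|\,dt.$$

By (10), both parts contribute $O(4^i2^{-ik\alpha})$. Therefore $\delta^2\|M\|_1\lesssim\Lambda_{k\alpha}(\delta)$.

*Step 3: positivity.* Since $p(x\pm Rv)\ge0$, we have $|\Gamma|\le p/R+RM$ at $x$ for every positive $R$ in the range. Write $p^+=p(x+\delta v)$, so that $|p^+-p|\le\delta|\Gamma|+\delta^2M$. There are three cases.

- If $M=0$, then $\Gamma=0$ and $p^+=p$.
- If $p\le\delta^2M$, the choice $R=\delta$ gives $(\sqrt{p^+}-\sqrt p)^2\le|p^+-p|\le3\delta^2M$.
- If $p>\delta^2M>0$, choose $R\le\sqrt{p/M}<2R$. Then $|\Gamma|\le3\sqrt{pM}$ and $|p^+-p|\le4\delta\sqrt{pM}$. Hence $(\sqrt{p^+}-\sqrt p)^2\le(p^+-p)^2/p\le16\delta^2M$.

Integrating over $x$ completes the proof. ∎

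The second lemma verifies the spanning condition uniformly over all patterns with a bounded number of visits, however widely they are spaced. For a finite set $F\subset\mathbb Z$, write $F_D=\{t-i:t\in F,\ 0\le i\le D\}$. The diameter of a relation is the diameter of its support.

**Lemma A.2** *Let Assumptions 3 and 4 hold, and fix $J,k\ge1$. For every sufficiently large $D$ there is a constant $C$ with the following property. Let $1\le|F|\le J$, and put $Z=(\sum_{u\in F_D}\psi_{t-u}e_u)_{t\in F}$. Let $v\in\mathbb R^F$ be orthogonal to every relation $a$ that is supported in $F$, has diameter at most $D$, and has $k(a)<k$. Then*

$$H^2(Z,Z+v)\le C\Lambda_{k\alpha}(\|v\|).$$

**Proof** We claim that for large $D$, for all such $F$ and $v$, and for all $E\subset\mathbb Z$ with $|E|<k$,

$$|a\cdot v|\le D\|v\|\max_{u\in F_D\setminus E}|(\Psi a)_u|\qquad\text{for all }a\in\mathbb R^F. \tag{11}$$

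By duality, (11) gives $v=\sum_{u\in F_D\setminus E}c_uA_u$ with $A_u=(\psi_{t-u})_{t\in F}$ and $\sum|c_u|\le D\|v\|$. The vectors $A_u$ with $u\in F$ form a triangular matrix with unit diagonal, so they span $\mathbb R^F$. Since $|F_D|\le J(D+1)$, Lemma A.1 then gives the result.

Suppose that (11) fails along a sequence $D\to\infty$, with data $F^D,E^D,v^D,a^D$. Pass to a subsequence on which the size and membership pattern of the ordered set $F^D\cup E^D$ are constant, and each consecutive gap is either constant or divergent. The set then splits into finitely many groups $(F_i+t_i^D)\cup(E_i+t_i^D)$. The sets $F_i$ and $E_i$ are fixed, and $|t_i^D-t_{i'}^D|\to\infty$ for $i\ne i'$. Define

$$\mathcal N_i=\{a\in\mathbb R^{F_i}:\Psi a\text{ vanishes outside }E_i\}.$$

For large $D$, each nonzero element of $\mathcal N_i$, translated by $t_i^D$, is a relation orthogonal to $v^D$. Subtracting it from $a^D$ changes neither side of (11). We may therefore assume that the $i$th component $a_i^D$ of $a^D$, translated back, lies in $\mathcal N_i^\perp$.

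Since (11) fails, $a^D\ne0$. Normalize so that $\|a^D\|=1$. Then $|(\Psi a^D)_u|<1/D$ on $(F^D)_D\setminus E^D$. Along a further subsequence $a_i^D\to a_i\in\mathcal N_i^\perp$ for each $i$, and some $a_i$ is nonzero.

Fix that $i$ and any $u\notin E_i$ with $u\le\max F_i$. For large $D$ we have $u+t_i^D\in(F^D)_D\setminus E^D$. The other groups contribute $o(1)$ to $(\Psi a^D)_{u+t_i^D}$, because $\psi_n\to0$ as $|n|\to\infty$. Hence $(\Psi a_i)_u=0$. The same holds trivially for $u>\max F_i$. Thus $a_i\in\mathcal N_i\cap\mathcal N_i^\perp=\{0\}$, a contradiction. ∎

Every relation has $k(a)\ge1$, because $\psi_0=1$. Taking $k=1$ therefore gives, for every $v$,

$$H^2(Z,Z+v)\lesssim\|v\|^{\min(\alpha,1)}. \tag{12}$$

No relation is supported on a single point. Taking $k\alpha>2$ therefore gives

$$H^2(\epsilon_0,\epsilon_0+y)\lesssim y^2. \tag{13}$$

In particular, the square root of the density of $\epsilon_0$ has a weak derivative in $L^2$, so the Fisher information is finite.

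### A.2 Proof of Theorem 3.1(i)

*Step 1: independent clusters.* Let $\ell=\lceil T^{\gamma/2}\rceil$ and $J=\lceil2/\gamma\rceil$, and let $k^*$ be the least integer with $k^*\alpha>2$. Fix $D$ such that Lemma A.2 applies for all $k\le k^*$, and take $T$ so large that $\ell\ge D$.

Cut $S$ at every gap longer than $\ell$, obtaining clusters $S_1<S_2<\cdots$. Call the design *good* if every cluster has at most $J$ points. The probability that it is not good is $O(Tw(\ell w)^J)=o(1)$.

Condition on a good design. Write $(\epsilon_t)_{t\in S_i}=Z_i+R_i$, where $Z_i$ contains the innovations dated from $\min S_i-\ell$ to $\max S_i$. The $Z_i$ are independent. Each is the vector of Lemma A.2 plus independent noise. Moreover, $Z_i$ is independent of $R_i$ and the errors in earlier clusters taken jointly.

By (12), deleting $R_i$ changes the joint law of the first $i$ clusters by at most $CE\|R_i\|^{\min(\alpha,1)/2}$ in total variation. This is $o(1/T)$, since $E\|R_i\|^2\le J\sigma_e^2\sum_{n>\ell}\psi_n^2$ decays faster than any power of $T$. Delete the $R_i$ from the last to the first. Uniformly over good designs, we obtain

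$$\mathrm{TV}\big((\epsilon_t)_{t\in S},(Z_1,Z_2,\dots)\big)=o(1). \tag{14}$$

Adding any regression function to both sides leaves this distance unchanged.

*Step 2: the cost of a perturbation.* Let $|\Delta|\le\delta$ on $W$, where $\delta$ is a constant times a negative power of $T$. Put $v_i=(\Delta(X_t))_{t\in S_i}$.

Call $(F,k)$ *active* if $k<k^*$ and $F\subset S$ is the support of a relation $a$ with diameter at most $D$, $k(a)=k$ and $\sum_ta_t\Delta(X_t)\ne0$. Apply Lemma A.2 to $S_i$ with the smallest $k$ that is active in $S_i$, or with $k^*$ if there is none. This gives

$$H^2(Z_i,Z_i+v_i)\lesssim\sum_{t\in S_i}\Delta(X_t)^2+\sum_{\text{active }(F,k),\ F\subset S_i}\Lambda_{k\alpha}(\delta). \tag{15}$$

Suppose $\Delta$ vanishes on $W\setminus[-h,h]$. There are $O(T)$ subsets of $\{1,\dots,T\}$ with diameter at most $D$. One of size $j$ is active with probability $O(hw^{j-1})$. Terms with $k\alpha=2$ are absorbed by the first sum in (15), since $j\ge2$ and $w\log T\to0$. Hence

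$$E\Big[\mathbf 1_{\rm good}\sum_iH^2(Z_i,Z_i+v_i)\Big]\lesssim\sum_{(j,\beta)\in\mathcal A_0,\ j\le J}Thw^{j-1}\delta^\beta. \tag{16}$$

If $\Delta$ is constant, a balanced relation cannot make a pair active. Then (16) holds with $h=w$ and with $\mathcal A_1$ in place of $\mathcal A_0$.

*Step 3: two alternatives.* Let $\varphi$ be smooth and supported on $[-1,1]$, with $0\le\varphi\le\varphi(0)=1$. Compare $m=0$ with each of

$$\Delta_0(x)=c_1T^{-\kappa_0}\varphi(xT^{\kappa_0/s}),\qquad\Delta_1(x)=c_1T^{-\kappa_1}.$$

Both lie in $\mathcal M$ for small $c_1$. By (6), in either case the bound (16) is at most $Cc_1^{\min(\alpha,2)}$ for large $T$, with $C$ independent of $c_1$. Choose $c_1$ small. By (14), the laws of the data under $0$ and $\Delta_i$ are then within $1/2$ in total variation. Le Cam's two-point inequality bounds the maximal risk below by $\Delta_i(0)^2/16$, for both $i=0$ and $i=1$. ∎

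### A.3 Proof of Theorem 3.1(ii)

We use a standard exponential bound for empirical risk minimization. For random variables, $\|\cdot\|_\tau$ denotes the $L^\tau$ norm, with $\tau\ge1$ arbitrary.

**Lemma A.3** *Let $\mathcal G$ be finite and $\mu_0\in\mathcal G$. For each $\mu\in\mathcal G$, let $N(\mu)$ count the occurrences of events $B_1(\mu),\dots,B_n(\mu)$ adapted to a filtration $(\mathcal F_i)$. Suppose that constants $d(\mu)\ge0$ and $\eta\ge1$ satisfy*

$$n\Pr(B_i(\mu_0)\mid\mathcal F_{i-1})\le\eta,\qquad n\Pr(B_i(\mu)\mid\mathcal F_{i-1})\ge d(\mu)-\eta.$$

*Put $\Theta=\sum_\mu e^{-d(\mu)/4}$. If $N(\hat\mu)\le N(\mu_0)$, then $\|d(\hat\mu)\|_\tau\le C_\tau\{\eta+\log(1+\Theta)\}$.*

**Proof** Successive conditioning gives $Ee^{N(\mu_0)}\le e^{2\eta}$ and $Ee^{-N(\mu)}\le e^{(\eta-d(\mu))/2}$. Thus, for $y>0$,

$$\Pr(d(\hat\mu)>8y)\le\Pr(N(\mu_0)>y)+\sum_{d(\mu)>8y}\Pr(N(\mu)\le y)\le(1+\Theta)e^{2\eta-y}.$$

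Integrating this tail bound gives the claim. ∎

Let $\nu$ be the law of $X_t$ given $X_t\in W$. We need three further facts.

First, let $a$ be a relation and $\beta=\alpha k(a)$. The pairs $(U_i,\xi_i)$ are i.i.d., with $U_i$ independent of $\xi_i$. Each of $\xi_+-\xi_i$ and $\xi_i-\xi_-$ is a sum of $k(a)$ independent nonnegative variables. By Assumption 5, it is smaller than $u$ with probability of order $u^\beta$, for bounded $u$. So for uniformly bounded $F$, a block is counted in (3) with probability of order

$$E\big[\mathbf 1\{U\in\Omega\}\,|F(U)-m^a(U)|^\beta\big]. \tag{17}$$

Second, for a polynomial $Q$ of degree less than $s$ on an interval $I$, let $|Q|$ be its largest absolute coefficient after rescaling. By homogeneity and compactness, $\sup_I|Q(x)|\asymp|Q|$ and $E[|Q(X)|^\beta\mid X\in I]\asymp|Q|^\beta$. Suppose Lemma A.3 is applied to grid polynomials with $d(Q)\gtrsim(|Q-Q_0|/\delta)^\beta$. Then $\Theta=O(1)$, because $\sum_ye^{-c\|y\|^\beta}$ converges over an integer lattice.

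Third, consider the least squares polynomial of degree less than $s$ on $[-h',h']$, evaluated at zero and truncated to $[-L,L]$. Its mean squared error is $O(h'^{2s}+1/(Th'))$. Indeed, by Chebyshev's inequality, outside an event of probability $O(1/(Th'))$ the interval contains $O(Th')$ points and the rescaled Gram matrix has eigenvalues bounded away from zero. The weights are then $O(1/(Th'))$ and reproduce polynomials. The error covariance matrix has bounded operator norm.

Now set $\delta=T^{-\kappa}$ and $h=\delta^{1/s}$. Let $(j,\beta)$ attain $\kappa_0$ and let $(j',\beta')$ attain $\kappa_1$. When these pairs differ from $(1,2)$, let $a$ and $a'$ be corresponding relations, with $a'$ unbalanced. By (6),

$$Thw^{j-1}\delta^\beta\gtrsim1,\qquad Tw^{j'}\delta^{\beta'}\gtrsim1. \tag{18}$$

*The case $\kappa\le s\gamma$.* Here $w^s\lesssim\delta$. If $(j',\beta')=(1,2)$, least squares on $W$ suffices.

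Otherwise let $\hat Q$ minimize $N(Q^{a'})$ over grid polynomials on $W$, and use $\hat Q(0)$. Some grid polynomial $Q_0$ is within $O(\delta)$ of $m$ on $W$. The map $Q\mapsto Q^{a'}$ is injective because $a'$ is unbalanced, so $\int|Q^{a'}|^{\beta'}d\nu^{j'}\asymp|Q|^{\beta'}$. By (17), Lemma A.3 applies with

$$d(Q)=cTw^{j'}|Q-Q_0|^{\beta'},\qquad\eta=CTw^{j'}\delta^{\beta'}.$$

It gives $E|\hat Q-Q_0|^2\lesssim\delta^2$.

*The case $\kappa>s\gamma$.* Here $w/h$ grows like a positive power of $T$. If $(j,\beta)=(1,2)$, least squares on $[-h,h]$ suffices. Otherwise use the three steps of Section 2. Each step is analysed conditionally on the earlier ones.

*Step 1.* The unit Hölder ball on $[-1,1]$ has $\varepsilon$-entropy $O(\varepsilon^{-1/s})$ in the supremum norm (van der Vaart and Wellner 1996, Theorem 2.7.1). Subtract the Taylor polynomial at zero and rescale $W$; the remainder has Hölder norm $O(w^s)$. The logarithm of the size of the net is therefore $O(w/h+\log T)$, which is $O(Tw^j\delta^\beta)$ by (18).

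Apply Lemma A.3 with $d(\mu)=cTw^j\int|(\mu-m)^a|^\beta d\nu^j$ and $\eta=CTw^j\delta^\beta$. This yields

$$\|d_1\|_\tau\lesssim\delta^\beta,\qquad\text{where }d_1=\int|(\tilde m-m)^a|^\beta d\nu^j.$$

By Fubini's theorem, we can fix $u_2,\dots,u_j$ so that the integral over $u_1$ is at most $d_1$. Put $z=-a_1^{-1}\sum_{l\ge2}a_l(\tilde m-m)(u_l)$. Then $z$ is bounded, and

$$\int|\tilde m-m-z|^\beta d\nu\lesssim d_1,\qquad\Big|z\sum_la_l\Big|^\beta\lesssim d_1. \tag{19}$$

The second bound follows from the first, since $z\sum_l a_l=(\tilde m-m)^a-(\tilde m-m-z)^a$.

*Step 2.* On an interval $I$ of the partition, choose a grid polynomial $Q_0$ within $O(\delta)$ of $m+z$. Then

$$F_Q-m^a=a_1(Q-Q_0)(u_1)+\Big[a_1(Q_0-m-z)(u_1)+\sum_{l\ge2}a_l(\tilde m-m-z)(u_l)+z\sum_la_l\Big].$$

By (19), the bracket has $\beta$th absolute moment $O(\delta^\beta+d_1)$ given $U\in I\times W^{j-1}$. So Lemma A.3 applies with

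$$d(Q)=cThw^{j-1}|Q-Q_0|^\beta,\qquad\eta=CThw^{j-1}(\delta^\beta+d_1).$$

Using (18) and Step 1, we obtain, for every $\tau$,

$$\sup_{x\in W}\|\bar m(x)-m(x)-z\|_\tau\lesssim\delta. \tag{20}$$

*Step 3.* If $(j',\beta')=(1,2)$, use the first version of $\hat z$. The event of no visits has exponentially small probability. Outside it, $\hat z-z$ is the average of $(\bar m-m-z)(X_t)$ minus the average of $\epsilon_t$. The regressors in the last third are independent of $(\bar m,z)$. Jensen's inequality and (20) therefore give $E(\hat z-z)^2\lesssim\delta^2+1/(Tw)\lesssim\delta^2$.

Otherwise use the second version, and note that

$$(\bar m-y)^{a'}-m^{a'}=(z-y)\sum_la'_l+(\bar m-m-z)^{a'}.$$

Let $y_0$ be a grid point within $\delta$ of $z$. Lemma A.3 applies with

$$d(y)=cTw^{j'}|y-y_0|^{\beta'},\qquad\eta=CTw^{j'}\Big(\delta^{\beta'}+\int|\bar m-m-z|^{\beta'}d\nu\Big).$$

By (18), (20) and Minkowski's inequality, again $E(\hat z-z)^2\lesssim\delta^2$.

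Since $\hat m(0)-m(0)=(\bar m-m-z)(0)-(\hat z-z)$, the result follows. ∎

### A.4 Proof of Theorem 3.2

Subtract $m_0$ from the responses. Put $\delta=T^{-s/(2s+1)}$, so that $w\asymp\delta^{1/s}$ and

$$Tw^j\delta^\beta\asymp\delta^{(j-1)/s+\beta-2}. \tag{21}$$

*Sufficiency.* Use the clusters of Section A.2. The expected number of visits in clusters of size at least two is $O(Tw^2\ell)$. Sum (15) over these clusters and take expectations over good designs. The result is of order at most

$$Tw^2\ell\delta^2+\sum Tw^j\Lambda_{k\alpha}(\delta),$$

where the sum runs over the finitely many values $(j(a),k(a))$ with $j\le J$ and $k<k^*$. The first term is $O(w\ell)=o(1)$. The others are $o(1)$ by (9) and (21).

So the shifts in these clusters can be deleted at a total variation cost $o(1)$, uniformly in $\Delta$. The same is true in $\mathcal E_T^0$, by (13). For a one-point cluster, the argument for (14) shows that $Z_i$ is within $o(1/T)$ of $\epsilon_0$ in total variation.

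Both experiments are therefore uniformly within $o(1)$ of experiments of the following form. Given the design, the one-point clusters are independent with the laws of $\Delta(X_t)+\epsilon_0$. The remaining responses are drawn independently of them, from a law that does not involve $\Delta$. Any two such experiments are equivalent, since the remaining responses can be discarded and redrawn.

*Necessity.* Let the relation $a$ violate (9), and put $j=j(a)$ and $\beta=\alpha k(a)$. For small $c_1$, the function $\Delta(x)=c_1\delta\varphi(x/w)$ is an admissible perturbation. Consider the test that rejects when the count $N(0)$ in (3), with $\Omega=W^j$, is positive. In $\mathcal E_T$ it never rejects at the parameter $0$.

The function $\varphi^a$ does not vanish identically, because $\varphi$ is not constant. By (17), the power at $\Delta$ is at least $1-\exp(-cTw^j\delta^\beta)$. By (21), this is bounded away from zero.

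For $\mathcal E_T^0$ we use the following result of Hájek and Šidák (1967, Section VI.2.1). For i.i.d. errors with finite Fisher information, shifts $d_t$ with $\max|d_t|\to0$ and $\sum d_t^2=O(1)$ give laws contiguous to the unshifted law. It applies conditionally on the design, by (13) and because $\sum_t\Delta(X_t)^2=O_p(1)$. So in $\mathcal E_T^0$, every test sequence whose size tends to zero has power at $\Delta$ tending to zero. The experiments are not asymptotically equivalent. ∎

### A.5 Proof of Proposition 3.3

Write $K_t=h^{-1}K(X_t/h)$. The matrix $M-\mathbf K$ is tridiagonal, has entries $O(1/h)$, and vanishes outside $S\times S$. Its row $t$ is zero unless $t=1$ or $t$ is a visit adjacent to another visit. There are $O_p(Th^2+1)=o_p(Th)$ such rows. Hence

$$T^{-1}G'MG=T^{-1}G'\mathbf KG+o_p(1)=f(0)\operatorname{diag}\Big(1,\int u^2K(u)\,du\Big)+o_p(1).$$

The weight on $Y_t$ is therefore $K_t/\{Tf(0)\}+r_t$. The remainder $r_t$ vanishes off $S$. It is uniformly $O_p(1/(Th))$ on the exceptional rows and uniformly $o_p(1/(Th))$ on the other visits. Thus $\sum r_t^2=o_p(1/(Th))$. The error covariance matrix has bounded norm, so $\sum r_t\epsilon_t$ has conditional variance $o_p(1/(Th))$.

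In the conditional variance of $\sum_tK_t\epsilon_t/\{Tf(0)\}$, the off-diagonal terms have total expected absolute value $O(1/T)$. The diagonal terms give the stated expression by the law of large numbers. ∎

### A.6 Proof of Theorem 3.4

Here $Thw\delta^\alpha\asymp1$, and $w/h$ grows like a positive power of $T$. With $\Delta=m-\mu$, the residual in (4) equals $e_t+y_t$, where

$$y_t=(\rho-r)\epsilon_{t-1}+\Delta(X_t)-r\Delta(X_{t-1}).$$

The errors are bounded. Taking $(\mu,r)$ within $\delta$ of $(m,\rho)$ therefore shows that $\tilde b\le b+C_1\delta$. For bounded $y$ and $0\le b'\le b+C_1\delta$, Assumption 5 gives

$$c(|y|^\alpha+|b-b'|^\alpha)-C\delta^\alpha\le\Pr(|e_0+y|>b')\le C(|y|^\alpha+|b-b'|^\alpha). \tag{22}$$

The lower bound holds because the probability is at least $c(|y|+b-b')_+^\alpha$ and $b-b'\ge|b-b'|-2C_1\delta$.

Let $\mathcal F_i$ be generated by the regressors and innovations up to time $2i$. For $t=2i$, let $E'$ denote expectation given $\mathcal F_{i-1}$ and the event $t-1,t\in S$. Then $y_t$ is $(\rho-r)e_{t-1}$ plus a term independent of $e_{t-1}$. Since $\inf_zE|e_0+z|^\alpha>0$, we get $E'|y_t|^\alpha\gtrsim|\rho-r|^\alpha$.

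Also $\Delta(X_t)-\rho\Delta(X_{t-1})=y_t+O(|\rho-r|)$. Because $|\rho|<1$, the triangle inequality in the metric of $L^\alpha$ gives

$$E'|\Delta(X_t)-\rho\Delta(X_{t-1})|^\alpha\gtrsim\int|\Delta|^\alpha d\nu.$$

Together these bounds give $E'|y_t|^\alpha\gtrsim|\rho-r|^\alpha+\int|\Delta|^\alpha d\nu$. Define

$$d_2(\mu,r,b')=|\rho-r|^\alpha+|b-b'|^\alpha+\int|m-\mu|^\alpha d\nu.$$

Apply Lemma A.3 to the triples $(\mu,r,b')$ with $b'\in\delta\mathbb Z\cap[0,b+C_1\delta]$, counting the residuals that exceed $b'$ in absolute value. By (22), we may take $d=cTw^2d_2$ and $\eta=CTw^2\delta^\alpha$. The logarithm of the number of triples is $O(w/h)=O(\eta)$. The fitted triple has count zero. Hence $\tilde d=d_2(\tilde m,\tilde\rho,\tilde b)$ satisfies $\|\tilde d\|_\tau\lesssim\delta^\alpha$ for every $\tau$.

Now condition on the first half of the sample. Let $Q_0$ be a grid polynomial within $O(\delta)$ of $m$ on $[-h,h]$. The residual in (5) is $e_t+(Q_0-Q)(X_t)+y'_t$, where

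$$|y'_t|\lesssim\delta+|\rho-\tilde\rho|+|(m-\tilde m)(X_{t-1})|$$

and $y_t'$ does not involve $e_t$. By (22) and $Thw\asymp\delta^{-\alpha}$, Lemma A.3 applies with

$$d(Q)=c(|Q-Q_0|/\delta)^\alpha,\qquad\eta=C(1+\tilde d/\delta^\alpha),\qquad\Theta=O(1).$$

Averaging over the first half gives $E|\hat Q-Q_0|^2\lesssim\delta^2$, and so $E\{\hat m^*(0)-m(0)\}^2\lesssim\delta^2$. ∎
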